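# Fast Causal Inference with Non-Random Missingness without List-Wise Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datasets with many variables often contain almost no complete samples. Strobl, Visweswaran and Spirtes showed that FCI can use test-wise deletion when values are missing not at random (MNAR), provided that the missingness mechanisms cause neither each other nor the measured or selection variables. Their procedure still confirms every independence on the complete samples. In this report, we remove both the confirmation and the assumption by testing the missingness indicators themselves. The resulting algorithm is sound under faithfulness alone. When each mechanism is a single indicator, it also recovers the list-wise graph exactly, using tests whose order grows with the influence of the indicators rather than with the number $p$ of variables. For discrete data and tests of bounded order, strength and sample loss, $O(\log p)$ samples suffice, whereas the earlier procedure can need exponentially many. Lower bounds show that this rate is optimal and that the number of indicators conditioned on is nearly so.

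## 1 The Problem

Constraint-based causal discovery (CCD) algorithms run conditional independence (CI) tests, and missing values force a choice of samples for each test. *List-wise deletion* keeps only the complete samples. If each of 100 variables is independently missing 10% of the time, it keeps fewer than 3 samples in 100,000. *Test-wise deletion* keeps every sample in which the tested variables are measured. It saves far more data, but it exposes each test to a different selection bias.

We consider MNAR data with latent confounders and selection bias. The literature offers three broad strategies for missing values. The first corrects the tests by reweighting, resampling or imputation [4, 12, 15]. Its guarantees need a mechanism that can be corrected for. The second identifies conditions under which plain test-wise deletion is correct [3, 16], but excludes latent confounders. The third treats missingness as additional selection. It aims at a weaker target, the graph that FCI would return from unlimited complete samples. This *list-wise graph* has a valid causal interpretation under any mechanism.

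To our knowledge, the best guarantee for the third strategy is Theorem 1 of Strobl, Visweswaran and Spirtes [14]. Their CI wrapper declares independence when a test-wise and a list-wise test both do. They prove that FCI and RFCI then return their list-wise outputs, under faithfulness and Assumption 1 below. Two limitations remain. Every edge removal requires complete samples, and one edge between two indicators can produce a false causal conclusion (Example 1).

We address both limitations:

1. For single-indicator mechanisms, we reproduce every list-wise answer from the test-wise deleted samples. The indicators may have arbitrary causal effects, given an upper bound on their influence. Under Assumption 1, pairwise tests with the original conditioning set suffice. For general mechanisms, we remove Assumption 1 at the price of extra deletion (Theorem 1).
2. A guarded version of FCI remains sound even if the bound is wrong or the mechanisms have several indicators (Theorem 2).
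3. We obtain a logarithmic sample bound (Theorem 3) and an exponential separation from [14] (Example 2).

Several ingredients come from earlier work. The framework and the idea of a wrapper are from [14]. Tu et al. [15] test indicators in order to find the causes of missingness. Lemma 2 is related to the Markov property of covariance graphs [6]. Lemma 3 adapts the graphs that Spirtes [13] and Kocaoglu [7] use for small conditioning sets. Checking a triple before using it follows RFCI [2] and conservative PC [10], and our ancestral reading of the orientation rules follows [1].

Section 2 collects background. Sections 3 and 4 describe the missingness model, and Section 5 develops the graph theory. Section 6 presents the algorithms, Section 7 analyzes their sample size, and Section 8 concludes. The Appendix contains the lower bounds.

## 2 Preliminaries

Let $\mathbb G$ be a directed acyclic graph (DAG) over $\mathbf X=\mathbf O\cup\mathbf L\cup\mathbf S$, the observable, latent and selection variables, and let $p=|\mathbf O|$. The set $\mathbf{An}(\mathbf Y)$ of ancestors of $\mathbf Y$ includes $\mathbf Y$. A *walk* may repeat vertices, whereas a *path* may not. An interior occurrence of a vertex on a walk is a *collider* if both of its edges point into it, and a *non-collider* otherwise.

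### 2.1 Separation and Ancestral Graphs

We write $\perp_d$ for d-separation and use the following standard facts.

**(F1)** For distinct $A,B\notin\mathbf C$, d-connection given $\mathbf C$ is equivalent to the existence of each of the following between $A$ and $B$, always with no non-collider in $\mathbf C$:

- (i) an *active path*, whose colliders lie in $\mathbf{An}(\mathbf C)$;
- (ii) an *open walk*, whose colliders lie in $\mathbf C$;
- (iii) a walk whose colliders lie in $\mathbf{An}(\{A,B\}\cup\mathbf C)$.

All vertices of such a walk lie in $\mathbf{An}(\{A,B\}\cup\mathbf C)$. Detours from the colliders down to $\mathbf C$ turn (i) into (ii), and (iii) implies (i) by the moralization criterion [8].

**(F2)** [11] Let $\mathbf T$ and $\mathbf S'$ be disjoint vertex sets. A set $\mathbf Z\subseteq\mathbf T\setminus\{A,B\}$ *separates* $A,B\in\mathbf T$ *given* $\mathbf S'$ if $A\perp_d B\mid\mathbf Z\cup\mathbf S'$. If some such set exists, then $(\mathbf T\cap\mathbf{An}(\{A,B\}\cup\mathbf S'))\setminus\{A,B\}$ is one.

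The *maximal ancestral graph* (MAG) over $\mathbf T$ given $\mathbf S'$ joins the pairs that cannot be separated. An edge between $A$ and $B$ has a tail at $A$ if $A\in\mathbf{An}(\{B\}\cup\mathbf S')$, and an arrowhead otherwise. Its m-separations are exactly the separations given $\mathbf S'$.

A path $\langle A,C,B\rangle$ is an *unshielded triple* if $A$ and $B$ are non-adjacent. A path $\langle A,\dots,D,C,B\rangle$ with at least three edges is *discriminating* for $C$ if $A$ and $B$ are non-adjacent and every vertex strictly between $A$ and $C$ is a collider and a parent of $B$.

**(F3)** [17] Let $\mathbf W$ separate $A$ and $B$ in a MAG. On an unshielded triple $\langle A,C,B\rangle$, the vertex $C$ is a non-collider if and only if $C\in\mathbf W$. On a discriminating path as above, $\mathbf W$ contains every vertex strictly between $A$ and $C$. Moreover, $C\to B$ if $C\in\mathbf W$, and $D\leftrightarrow C\leftrightarrow B$ otherwise.

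### 2.2 The FCI Algorithm

MAGs with the same m-separations are *Markov equivalent*. The *partial ancestral graph* (PAG) of an equivalence class shows the marks shared by its members and has circles elsewhere. FCI first runs an *adjacency search*. With a correct oracle, this finds the skeleton of the MAG and a separating set for each non-adjacent pair. Its *orientation phase* then applies the v-structure rule R0, followed by rules R1–R10.

**(F4)** [17] Given the skeleton of a MAG and any one separating set for each non-adjacent pair, the orientation phase returns the PAG. A Markov equivalent MAG can be constructed from the PAG.

## 3 Missingness as Observed Selection

As in [14], a sample is drawn when $\mathbf S=1$, and $O_i$ is measured when all variables in $\mathbf S_{O_i}=\mathbf S\cup M_i$ equal one. The set $M_i\subseteq\mathbf L$ of binary variables is the *mechanism* of $O_i$. Mechanisms may be empty or shared.

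When $M_i\ne\emptyset$, the dataset reveals the product $R_i$ of its members, because we can see whether $O_i$ is missing. We call $R_i$ the *indicator* of $O_i$. If $|M_i|=1$, then $R_i$ is already a vertex. Otherwise we add $R_i$ to $\mathbb G$ as a childless vertex with parents $M_i$, and we also add it to $\mathbf S_{O_i}$. This changes no separation used in [14], since $R_i$ is selected only together with all of its parents. Variables with the same mechanism share an indicator.

Let $\mathbf R$ be the set of the $q\le p$ indicators. We call the missingness *simple* if $|M_i|\le1$ for all $i$. This is the usual setting of missingness graphs [9, 15, 16].

For $\mathbf V\subseteq\mathbf O$, put
$$\mathbf S_{\mathbf V}=\mathbf S\cup\bigcup_{O_i\in\mathbf V}\mathbf S_{O_i},\qquad \mathbf S_l=\mathbf S_{\mathbf O},\qquad \mathbf Q_{\mathbf V}=\mathbf R\setminus\mathbf S_{\mathbf V}.$$
The *list-wise oracle* reports separation given $\mathbf S_l$, and the *list-wise PAG* is the output of FCI with this oracle. We call the members of $\mathbf Q_{\mathbf V}$ *free*. Since $M_i\subseteq\mathbf{An}(R_i)$, we have
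$$\mathbf S_{\mathbf V}\cup\mathbf Q_{\mathbf V}\subseteq\mathbf S_l\subseteq\mathbf{An}(\mathbf S_{\mathbf V}\cup\mathbf Q_{\mathbf V}).\tag{1}$$
The first inclusion is an equality for simple missingness.

Suppose we delete the samples with a missing value in $\mathbf V$. All of $\mathbf V\cup\mathbf Q_{\mathbf V}$ is then observed in the remaining samples. A *test with base* $\mathbf V$ asks whether $A\perp\!\!\!\perp B\mid(\mathbf Z,\mathbf S_{\mathbf V}=1)$, where $A$, $B$ and $\mathbf Z$ come from $\mathbf V\cup\mathbf Q_{\mathbf V}$.

We assume *faithfulness* throughout: each test that we run has $\mathbb P(\mathbf S_{\mathbf V}=1)>0$, and independence holds exactly when $A\perp_d B\mid\mathbf Z\cup\mathbf S_{\mathbf V}$. This is the condition of [14], applied also to tests that involve indicators. Tests are exact until Section 7.

## 4 Replacing the Assumption on the Missingness Mechanisms

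The theorem of [14] requires the following.

**Assumption 1.** No member of a mechanism is an ancestor of $\mathbf O\cup\mathbf S$ or of a member of a different mechanism.

The assumption fails when a skipped screening cancels a later examination, or when taking a measurement changes a patient's treatment. We replace it with a number.

**Definition 1.** The *influence number* of a model with simple missingness is
$$h=\max_i\big|(\mathbf R\setminus\mathbf S_{O_i})\cap\mathbf{An}(\{O_i\}\cup\mathbf S_{O_i})\big|.$$

Thus $h$ counts the other indicators that can affect a variable or whether it is recorded. Assumption 1 implies $h=0$, and $h\le q$ always holds. Self-masking and latent confounding among the indicators are allowed even when $h=0$.

## 5 Graph Theory

Plain test-wise deletion is unsound because the ancestors of the selection variables change from test to test. By (1), the ancestors of $\mathbf S_{\mathbf V}\cup\mathbf Q_{\mathbf V}$ do not depend on $\mathbf V$. We build on this invariance. Write
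$$A\preceq B\quad\text{if}\quad A\in\mathbf{An}(\{B\}\cup\mathbf S_l).$$
On an edge between $A$ and $B$, a tail at $A$ is *true* if $A\preceq B$, and an arrowhead at $A$ is *true* if $A\not\preceq B$.

**Definition 2.** An *envelope* is a DAG $\mathbb G^*$ containing $\mathbb G$, together with a vertex set $\mathbf S^*$, such that $\mathbf S^*\cap\mathbf X\subseteq\mathbf S_l$ and
$$\mathbf{An}^*(\mathbf Y\cup\mathbf S^*)\cap\mathbf X=\mathbf{An}(\mathbf Y\cup\mathbf S_l)\quad\text{for all }\mathbf Y\subseteq\mathbf X.$$
Here $\mathbf{An}^*$ denotes ancestors in $\mathbb G^*$.

**Lemma 1.** *If $\mathbf W\subseteq\mathbf O$ separates $O_i$ and $O_j$ given $\mathbf S^*$ in an envelope, then it separates them given $\mathbf S_l$ in $\mathbb G$. The MAG of an envelope over any $\mathbf V\subseteq\mathbf O$ given $\mathbf S^*$ has only true marks.*

*Proof.* Take a walk in $\mathbb G$ that is open given $\mathbf W\cup\mathbf S_l$. Its non-colliders avoid $\mathbf W\cup\mathbf S^*$, and its colliders lie in $\mathbf{An}^*(\mathbf W\cup\mathbf S^*)$. Its endpoints are therefore d-connected in the envelope by (F1)(iii). The second claim follows from (F2) and Definition 2. ∎

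Now fix distinct $O_i,O_j\in\mathbf V$ and $\mathbf W\subseteq\mathbf V\setminus\{O_i,O_j\}$, and put $\mathbf C=\mathbf W\cup\mathbf S_{\mathbf V}$. The *dependence graph* $\mathbb D$ has vertex set $\{O_i,O_j\}\cup\mathbf Q_{\mathbf V}$. It joins two vertices when they are d-connected given $\mathbf C$. Let $\mathbf K$ be the set of observables whose indicators lie in the component of $O_i$.

**Lemma 2.**

- *(a) There is an envelope, depending only on $\mathbf V$, in which $\mathbf W$ separates $O_i$ and $O_j$ given $\mathbf S^*$ if and only if they lie in different components of $\mathbb D$.*
- *(b) If the missingness is simple and $h=0$, then $O_i\perp_d O_j\mid\mathbf W\cup\mathbf S_l$ if and only if they lie in different components.*
- *(c) For arbitrary mechanisms, if they lie in the same component, then $O_i\perp_d O_j\mid\mathbf W\cup\mathbf S_l$ if and only if $O_i\perp_d O_j\mid\mathbf W\cup\mathbf S_{\mathbf V\cup\mathbf K}$.*

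*Proof.* (a) Give each $R\in\mathbf Q_{\mathbf V}$ a new child $R'$. Let $\mathbf S^*$ consist of $\mathbf S_{\mathbf V}$ and the new children. This is an envelope by (1).

Given a path from $O_i$ to $O_j$ in $\mathbb D$, choose an open walk given $\mathbf C$ for each edge. Concatenate these walks, inserting $R\to R'\leftarrow R$ at each junction $R$. The result is open given $\mathbf W\cup\mathbf S^*$.

Conversely, a walk from $O_i$ to $O_j$ that is open given $\mathbf W\cup\mathbf S^*$ meets new vertices only in segments $R\to R'\leftarrow R$. Removing these segments leaves pieces that are open given $\mathbf C$. The ends of each piece are equal or adjacent in $\mathbb D$, so $O_i$ and $O_j$ share a component.

(b) Different components imply separation by (a) and Lemma 1. For the converse, consider an open walk given $\mathbf C$ between two vertices of $\mathbb D$. A vertex with an outgoing edge on this walk is a proper ancestor of an endpoint or of a member of $\mathbf C$. Since $h=0$, no free indicator is a proper ancestor of a member of $\mathbf V\cup\mathbf S_{\mathbf V}\cup\mathbf Q_{\mathbf V}$. Free indicators are not colliders on the walk either, because they lie outside $\mathbf C$.

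They therefore occur only as endpoints, and with arrowheads. Concatenating such walks along a path of $\mathbb D$ gives a walk that is open given $\mathbf C\cup\mathbf Q_{\mathbf V}=\mathbf W\cup\mathbf S_l$.

(c) Put $\mathbf A=\mathbf S_{\mathbf V\cup\mathbf K}\setminus\mathbf S_{\mathbf V}$ and $\mathbf B=\mathbf S_l\setminus\mathbf S_{\mathbf V\cup\mathbf K}$. Each member of $\mathbf A$ is a free indicator in the component of $O_i$, or a parent of one. Each member of $\mathbf B$ is a free indicator outside that component, or a parent of one.

An open walk given $\mathbf C$ from $\{O_i,O_j\}\cup\mathbf A$ to $\mathbf B$ would thus extend, by at most one edge at each end, to an open walk between different components. Hence $\{O_i,O_j\}\cup\mathbf A\perp_d\mathbf B\mid\mathbf C$. Weak union gives $\{O_i,O_j\}\perp_d\mathbf B\mid\mathbf C\cup\mathbf A$. By contraction and weak union, both statements in (c) are then equivalent to $O_i\perp_d\{O_j\}\cup\mathbf B\mid\mathbf C\cup\mathbf A$. ∎

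When $h>0$, a free indicator can block a path, so we must also condition on some free indicators. Fix $t\ge0$ and put $\mathbf T=\mathbf V\cup\mathbf Q_{\mathbf V}$. Call $\mathbf Z\subseteq\mathbf T$ *small* if it contains at most $t$ free indicators. Call a pair in $\mathbf T$ *linked* if no small set separates it given $\mathbf S_{\mathbf V}$. The next lemma shows that a search limited to small sets still describes an envelope.

**Lemma 3.** *There are a DAG $\mathbb G^*$ and a set $\mathbf S^\circ$ of new vertices such that $(\mathbb G^*,\mathbf S_{\mathbf V}\cup\mathbf S^\circ\cup\mathbf Q_{\mathbf V})$ is an envelope and the MAG $\mathbb N$ of $\mathbb G^*$ over $\mathbf T$ given $\mathbf S_{\mathbf V}\cup\mathbf S^\circ$ has the following properties. Its adjacent pairs are exactly the linked pairs. Every small set that separates a pair given $\mathbf S_{\mathbf V}$ in $\mathbb G$ also separates it in $\mathbb N$.*

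*Proof.* Write $A\le B$ if $A\in\mathbf{An}(\{B\}\cup\mathbf S_{\mathbf V})$. For each linked pair, add one *link* to $\mathbb G$:

- If $A\le B$ and $B\le A$, add a new common child and put it in $\mathbf S^\circ$. Here $A,B\in\mathbf{An}(\mathbf S_{\mathbf V})$ by acyclicity.
- If only $A\le B$ holds, add $A\to B$ unless it is present.
- If neither holds, add a new latent common parent.

A link has an arrowhead at $A$ exactly when $A\not\le B$.

For $\mathbf Y\subseteq\mathbf X$, the set $\mathbf{An}(\mathbf Y\cup\mathbf S_{\mathbf V})$ contains the parents of $\mathbf S^\circ$. It also contains $A$ whenever it contains $B$ and $A\to B$ is a link. New vertices are sources or sinks, so
$$\mathbf{An}^*(\mathbf Y\cup\mathbf S_{\mathbf V}\cup\mathbf S^\circ)\cap\mathbf X=\mathbf{An}(\mathbf Y\cup\mathbf S_{\mathbf V}).\tag{2}$$

A directed cycle would use a link $A\to B$, where $B\notin\mathbf{An}(\mathbf S_{\mathbf V})$. By (2), the whole cycle would lie outside $\mathbf{An}(\mathbf S_{\mathbf V})$. Each of its links could then be replaced by a directed path of $\mathbb G$, which is impossible. So $\mathbb G^*$ is a DAG. The envelope property follows from (1) and from (2) applied to $\mathbf Y\cup\mathbf Q_{\mathbf V}$.

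No subset of $\mathbf T$ blocks a link, so linked pairs are adjacent in $\mathbb N$. It remains to prove the last claim, which also shows that all other pairs are non-adjacent.

Let $\mathbf Z$ be small, and let $\pi$ be a path between $X,Y\in\mathbf T\setminus\mathbf Z$ that is active in $\mathbb G^*$ given $\mathbf Z\cup\mathbf S_{\mathbf V}\cup\mathbf S^\circ$. Consider a link on $\pi$, with ends $A$ and $B$. The set
$$\mathbf Z'=(\mathbf Z\cap\mathbf{An}(\{A,B\}\cup\mathbf S_{\mathbf V}))\setminus\{A,B\}$$
is small. Hence $\mathbb G$ has a path $\sigma$ between $A$ and $B$ that is active given $\mathbf Z'\cup\mathbf S_{\mathbf V}$. This path lies in $\mathbf{An}(\{A,B\}\cup\mathbf S_{\mathbf V})$, so its non-colliders avoid all of $\mathbf Z\cup\mathbf S_{\mathbf V}$. If $\sigma$ has a tail at $A$, then $A$ is a proper ancestor of $B$ or of a collider on $\sigma$, and acyclicity gives $A\le B$. Thus $\sigma$ has an arrowhead at each end at which the link has one.

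Replace every link on $\pi$ by such a path. No collider at the end of a link becomes a non-collider, so the resulting walk in $\mathbb G$ has no non-collider in $\mathbf Z\cup\mathbf S_{\mathbf V}$. By (2), all of its vertices lie in $\mathbf{An}(\{X,Y\}\cup\mathbf Z\cup\mathbf S_{\mathbf V})$. By (F1)(iii), $\mathbf Z$ does not separate $X$ and $Y$ given $\mathbf S_{\mathbf V}$ in $\mathbb G$. ∎

The influence number tells us how large $t$ must be for the search to miss nothing.

**Lemma 4.** *Let the missingness be simple and $\mathbf V\neq\emptyset$. If a subset of $\mathbf T$ separates $A,B\in\mathbf T$ given $\mathbf S_{\mathbf V}$, then so does one with at most $h(|\mathbf V|+2)$ free indicators.*

*Proof.* Use the separating set from (F2). Enlarge $\mathbf V$ to $\mathbf V'$ by adding, for each of $A,B$ that is an indicator, one observable with that indicator. A free indicator in the separating set is an ancestor of $\{O_m\}\cup\mathbf S_{O_m}$ for some $O_m\in\mathbf V'$. It lies outside $\mathbf S_{O_m}$, because $\mathbf S_{O_m}\subseteq\mathbf S_{\mathbf V}\cup\{A,B\}$. Each $O_m$ accounts for at most $h$ such indicators. ∎

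## 6 Algorithms without List-Wise Deletion

Our wrapper has a *level* $g\ge0$, which is the investigator's bound on $h$.

> **Algorithm 1: CI wrapper at level $g$**
>
> *Input:* $O_i$, $O_j$, $\mathbf W$ and a base $\mathbf V\supseteq\{O_i,O_j\}\cup\mathbf W$. By default, $\mathbf V=\{O_i,O_j\}\cup\mathbf W$. All tests have base $\mathbf V$.
>
> If $g=0$:
> 1. Test each pair in $\{O_i,O_j\}\cup\mathbf Q_{\mathbf V}$ given $\mathbf W$.
> 2. Answer "dependent" if a chain of dependent pairs joins $O_i$ to $O_j$, and "independent" otherwise.
>
> If $g\ge1$:
> 1. For each pair in $\mathbf V\cup\mathbf Q_{\mathbf V}$, search for a separating subset of $\mathbf V\cup\mathbf Q_{\mathbf V}$ with at most $g(|\mathbf V|+2)$ free indicators.
> 2. Run the orientation phase on the resulting skeleton and sets, and construct a MAG from its output.
> 3. Answer "independent" if $\mathbf W\cup\mathbf Q_{\mathbf V}$ m-separates $O_i$ and $O_j$ in this MAG, and "dependent" otherwise.

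With the default base, the wrapper uses exactly the test-wise deleted samples. At level 0, it runs at most $\binom{q+2}{2}$ tests. The number of tests is polynomial in $q$ for any fixed $g$ and $|\mathbf V|$.

**Lemma 5.** *For every $g$ and $\mathbf V$, there is an envelope such that Algorithm 1 with base $\mathbf V$ reports separation given $\mathbf S^*$ in that envelope.*

*Proof.* For $g=0$, this is Lemma 2(a). For $g\ge1$, apply Lemma 3 with $t=g(|\mathbf V|+2)$. Step 1 finds the skeleton of $\mathbb N$ and sets that separate in $\mathbb N$. By (F4), step 2 yields a MAG that is Markov equivalent to $\mathbb N$. By (F2), step 3 reports d-separation in $\mathbb G^*$ given $\mathbf W\cup\mathbf Q_{\mathbf V}\cup\mathbf S_{\mathbf V}\cup\mathbf S^\circ$. ∎

We can now obtain the conclusion of [14, Theorem 1] without Assumption 1.

**Theorem 1.** *Assume faithfulness.*

- *(a) If the missingness is simple and $g\ge h$, then Algorithm 1 agrees with the list-wise oracle on every query and for every base.*
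- *(b) For arbitrary mechanisms, the same holds at level 0 if each answer "dependent" is replaced by the result of testing $O_i$ and $O_j$ given $\mathbf W$ with base $\mathbf V\cup\mathbf K$.*

*In both cases FCI, RFCI and every other CCD algorithm return the same graph as with the list-wise oracle.*

*Proof.* (a) For $g=0$, use Lemma 2(b). For $g\ge1$, Lemma 4 shows that step 1 finds the skeleton of the MAG of $\mathbb G$ over $\mathbf V\cup\mathbf Q_{\mathbf V}$ given $\mathbf S_{\mathbf V}$, together with valid separating sets. By (F4) and (F2), step 3 reports d-separation in $\mathbb G$ given $\mathbf W\cup\mathbf Q_{\mathbf V}\cup\mathbf S_{\mathbf V}=\mathbf W\cup\mathbf S_l$.

(b) An answer "independent" is correct by Lemmas 5 and 1. The replacement test is correct by Lemma 2(c). ∎

The choice $g=q$ covers every simple model in part (a), although the conditioning sets can then be large. Part (b) may delete on many variables. Proposition 1(c) in the Appendix shows that this is unavoidable.

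An investigator may not know $h$, or whether the missingness is simple. Different bases can then yield different envelopes, and their answers need not fit a single graph. All envelopes nevertheless agree on the relation $\preceq$. It therefore suffices to check each local inference within one base.

> **Algorithm 2: Guarded FCI at level $g$**
>
> 1. Run the adjacency search with Algorithm 1. Keep the skeleton and the separating sets $\mathbf W_{ij}$, and set all marks to circles.
> 2. For non-adjacent $O_i,O_j$ and each third variable $O_k$, put $\mathbf V_{ijk}=\{O_i,O_j,O_k\}\cup\mathbf W_{ij}$. Call $\langle O_i,O_k,O_j\rangle$ *confirmed* if Algorithm 1 with base $\mathbf V_{ijk}$
>    - separates $O_i$ and $O_j$ by $\mathbf W_{ij}$, and
>    - separates no two adjacent members of $\mathbf V_{ijk}$ by any subset of $\mathbf V_{ijk}$.
> 3. Run the orientation phase with three restrictions.
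>    - Apply R0 only to confirmed triples.
>    - Apply R4 to a path $\langle O_i,\dots,O_k,O_j\rangle$ only if the path lies in $\mathbf V_{ijk}$ and $\langle O_i,O_k,O_j\rangle$ is confirmed.
>    - Apply any other rule only if each unshielded triple in its premise is confirmed or already marked as a collider.

**Theorem 2.** *Assume faithfulness. For every DAG, all mechanisms and every level $g\ge0$, Algorithm 2 is sound: each non-adjacent pair in its output is separable given $\mathbf S_l$, and each tail and arrowhead is true. If the missingness is simple and $g\ge h$, then the output is the list-wise PAG.*

*Proof.* The claim about non-adjacent pairs follows from Lemmas 5 and 1. We prove that the marks are true by induction over the rule applications.

*Rules R0 and R4.* For a confirmed triple, let $\mathbb H$ be the MAG over $\mathbf V_{ijk}$ of the envelope that Lemma 5 assigns to this base. Its marks are true by Lemma 1. Confirmation says that $\mathbb H$ contains every skeleton edge within $\mathbf V_{ijk}$, and that $\mathbf W_{ij}$ separates $O_i$ and $O_j$ in $\mathbb H$.

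A confirmed unshielded triple is thus unshielded in $\mathbb H$, so R0 is sound by (F3). The marks already placed are true and hence agree with $\mathbb H$. A path admitted for R4 is therefore discriminating in $\mathbb H$, so R4 is also sound by (F3).

*Three facts for the other rules.* Suppose a confirmed unshielded triple $\langle A,B,C\rangle$ is not marked as a collider after R0. Then $B$ lies in its separating set, and (F3) in $\mathbb H$ gives
$$B\preceq A\quad\text{or}\quad B\preceq C.\tag{3}$$
The relation $\preceq$ is transitive. For $A\ne B$, acyclicity gives
$$A\preceq B\preceq A\ \Longrightarrow\ A,B\in\mathbf{An}(\mathbf S_l)\ \Longrightarrow\ A,B\preceq Y\text{ for all }Y.\tag{4}$$
Finally, if all consecutive triples of a walk $A_0,\dots,A_m$ satisfy (3), then
$$A_1\not\preceq A_0\ \Longrightarrow\ A_s\preceq A_{s+1}\text{ and }A_{s+1}\not\preceq A_s\text{ for }1\le s<m.\tag{5}$$
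Indeed, (3) gives $A_1\preceq A_2$, and $A_2\preceq A_1$ would give $A_1\preceq A_0$ by (4). The argument repeats along the walk.

*The other rules.* In the terminology of [17], an *uncovered potentially directed path* has unshielded consecutive triples and no arrowhead pointing backwards. In each rule below, the unshielded triples that we use have a circle or tail at the middle vertex, so they satisfy (3).

- R1 is (5) with $m=2$. R2 and R8 follow from transitivity, and R6 follows from (4).
- R3 has a collider $B$ between $A$ and $C$ and an unshielded triple $\langle A,D,C\rangle$ with circles at $D$. It concludes $B\not\preceq D$. Otherwise (3) would give $B\preceq A$ or $B\preceq C$.
- R5 puts tails on a cycle of circle edges whose consecutive triples are all unshielded. If $A_1\not\preceq A_0$ on some edge, then (5) around the cycle gives $A_1\preceq A_0$, a contradiction.
- R7 has an unshielded triple $\langle A,B,C\rangle$ with $A\preceq B$ and circles at $B$. It concludes $B\preceq C$, which follows from (3) and (4).
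- R9 has an edge between $A$ and $C$ with a circle at $A$, and an uncovered potentially directed path $\langle A,B,\dots,C\rangle$ with $B,C$ non-adjacent. It concludes $A\preceq C$. Otherwise (5) applied to $C,A,B,\dots,C$ gives a contradiction.
- R10 has two uncovered potentially directed paths from $A$ to parents of $C$, whose second vertices $B,B'$ are distinct and non-adjacent. It concludes $A\preceq C$. By (3) for $\langle B,A,B'\rangle$, we may suppose $A\preceq B$. If $B\preceq A$, use (4). Otherwise (5) along the path through $B$ gives $A\preceq B\preceq C$.

*Completeness.* If the missingness is simple and $g\ge h$, then Algorithm 1 is the list-wise oracle for every base. Step 1 finds the true skeleton, and step 2 confirms every triple. By (F3), each discriminating path lies in its set $\mathbf V_{ijk}$. The restrictions in step 3 exclude nothing, and (F4) applies. ∎

**Example 1.** Let $\mathbf O=\{A,B,C,D\}$, with $A$ and $C$ always measured, and let the edges be
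$$A\leftarrow B\to R_B\leftarrow R_D\leftarrow C.$$
Here $h=1$. With the wrapper of [14], the marginal tests isolate $D$ and separate $A$ from $C$. Every test-wise test of $B$ and $C$ that FCI runs conditions on $R_B$ but not on $R_D$, so their edge remains. The output is $A\circ\!\!\to B\leftarrow\!\!\circ\,C$, which falsely denies that $B$ causes $A$.

At level 0, Algorithm 2 returns the same skeleton with circles only. At level 1, it also removes the edge between $B$ and $C$, which gives the list-wise PAG.

## 7 Sample Size

Suppose each observable takes at most $d\ge2$ values, and we draw $n$ independent samples given $\mathbf S=1$. For a test of $A$ and $B$ given $\mathbf Z$ with base $\mathbf V$, let $P$ be the distribution given $\mathbf S_{\mathbf V}=1$ and put
$$\Delta=\max_{a,b,z}\big|P(a,b,z)P(z)-P(a,z)P(b,z)\big|.$$
Independence holds exactly when $\Delta=0$. Let $\widehat\Delta$ be the same expression computed from the retained samples.

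Consider the run of Algorithm 2 with exact tests. Choose $\kappa$ and $\rho,\lambda\in(0,1]$ such that

- its adjacency search only asks queries with $|\mathbf W|\le\kappa$;
- $\mathbb P(\mathbf S_{\mathbf V}=1\mid\mathbf S=1)\ge\rho$ whenever $|\mathbf V|\le\kappa+3$;
- each of its tests has $\Delta=0$ or $\Delta\ge\lambda$.

The last condition is a strong faithfulness condition of the kind used in [2, 5], whose proof pattern we follow. Here it also covers the tests on indicators. We need no lower bound on the probability of a complete sample.

**Theorem 3.** *Declare dependence when $\widehat\Delta\ge\lambda/2$. If*
$$n\ge\frac{64}{\rho\lambda^2}\Big(2(g+1)(\kappa+5)\log(3pd)+\log\frac3\delta\Big),$$
*then Algorithm 2 returns its exact-test output with probability at least $1-\delta$.*

*Proof.* Every base has at most $\kappa+3$ members. A test therefore involves at most $s=(g+1)(\kappa+5)$ variables. There are at most $(3pd)^s$ such bases, and at most $(3pd)^s$ events that fix the values of at most $s$ observables and indicators.

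By the Chernoff bound, a base retains fewer than $n\rho/2$ samples with probability at most $e^{-n\rho/8}$. Given that it retains at least that many, Hoeffding's inequality shows that the frequency of an event errs by $\lambda/8$ or more with probability at most $2e^{-n\rho\lambda^2/64}$. The total failure probability is at most
$$3(3pd)^{2s}e^{-n\rho\lambda^2/64}\le\delta.$$
Outside the failure event, $|\widehat\Delta-\Delta|<\lambda/2$ for every test of the exact run. The two runs then coincide by induction over the tests. ∎

**Example 2.** Take $p/3$ independent copies of $A\leftarrow B\to R_B\leftarrow C$, in which only $B$ can be missing. Let $B$ and $C$ be fair bits, let $A$ equal $B$ with probability $3/4$, and let
$$\mathbb P(R_B=1\mid B,C)=(1+B+C)/4.$$
Assumption 1 holds. Marginally, $A$ and $C$ are independent and both depend on $R_B$. Given $R_B=1$, the odds ratio of $B$ and $C$ is $3/4$, and the only independence in the copy is $A\perp\!\!\!\perp C\mid B$.

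The tests at level 0 are thus faithful. We have $\kappa=1$ and $\rho=1/16$, and $\lambda$ does not depend on $p$ because every dependent test concerns one copy. Theorem 3 recovers the list-wise PAG from $O(\log p)$ samples.

In contrast, a complete sample exists with probability at most $n2^{-p/3}$. The wrapper of [14] needs exponentially many samples before its list-wise test has any data. Neither default answer helps. Answering "dependent" removes no edge, and answering "independent" yields the false v-structure $A\circ\!\!\to B\leftarrow\!\!\circ\,C$.

## 8 Conclusion

Test-wise deleted samples also record which other values are missing. We showed that, for simple missingness, tests on this record determine every list-wise answer. The causal effects of the indicators govern the order of these tests, and they never threaten the soundness of guarded FCI.

Our target remains the list-wise PAG, which can contain edges induced by missingness. The sample bound depends on the strength of the indicator tests, and we have not evaluated the algorithms empirically.

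## 9 Appendix

### 9.1 Necessary Tests

We consider algorithms that see the model only through tests answered by d-separation. A test *conditions on* the members of $\mathbf Z\cup\mathbf S_{\mathbf V}$. In the DAGs below, $A\leftrightarrow B$ abbreviates a latent vertex whose only edges point to $A$ and $B$.

**Proposition 1.** *An algorithm that returns the list-wise PAG throughout one of the following classes must run the stated test on some model in that class.*

- *(a) For simple models with influence number $h$, in which each pair separable given $\mathbf S_l$ has a separating set of size at most $\kappa$: a test that conditions on at least $(h+1)(\kappa+2)$ indicators.*
- *(b) For simple models satisfying Assumption 1, if only pairs of observables are tested: a test that conditions on $p$ indicators.*
- *(c) For models satisfying Assumption 1 with two variables per mechanism: a test with base $\mathbf O$.*

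*Proof.* In each case we give two models with different list-wise PAGs that agree on all other permitted tests.

(a) Take observables $O_1,O_2,W_1,\dots,W_\kappa$, with $O_1\leftarrow W_s\to O_2$ for each $s$. Give each of these observables $Y$ an indicator $R_Y\leftrightarrow O_2$. For each $Y$, add $h$ further indicators $U$ with $O_1\leftrightarrow U\to R_Y$. Each $U$ belongs to its own isolated observable. The second model also has $O_1\leftrightarrow O_2$.

Both models lie in the class and have $(h+1)(\kappa+2)$ indicators. The set $\{W_1,\dots,W_\kappa\}$ separates $O_1$ and $O_2$ given $\mathbf S_l$ in the first model, whereas they are adjacent in the second.

Consider a test that does not condition on every indicator, and an active path that uses $O_1\leftrightarrow O_2$. The vertices $O_1$ and $O_2$ are childless, so each is an endpoint or is conditioned on. Both therefore belong to the base.

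If some $W_s$ is not conditioned on, replace $O_1\leftrightarrow O_2$ by $O_1\leftarrow W_s\to O_2$. Otherwise every $R_Y$ is conditioned on, so some $U$ is not, and we use $O_1\leftrightarrow U\to R_Y\leftrightarrow O_2$ instead. By (F1)(iii), the d-connection also holds in the first model.

(b) Give each observable its own indicator. Compare the edgeless graph with
$$O_1\leftrightarrow R_1\leftrightarrow\dots\leftrightarrow R_p\leftrightarrow O_2.$$
The only path between observables is active exactly when all $p$ indicators are conditioned on.

(c) Let $M_m=\{U_m,U_m'\}$. Both models contain
$$O_1\leftrightarrow U_1\leftrightarrow\dots\leftrightarrow U_p\qquad\text{and}\qquad U_1'\leftrightarrow\dots\leftrightarrow U_p'.$$
The first also has $U_p\leftrightarrow O_2$, and the second has $U_p'\leftrightarrow O_2$. Given $\mathbf S_l$, the variables $O_1$ and $O_2$ are d-connected only in the first.

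Suppose the base of a test omits $O_m$. Then $U_m$ and $U_m'$ are neither tested nor conditioned on, and $R_m$ is their only child. Merging both into $R_m$ therefore preserves the existence of open walks. After the merge, exchanging $U_r$ with $U_r'$ for all $r>m$ maps one model to the other and leaves the test unchanged. ∎

On the class in (a), we can recover the PAG by querying Algorithm 1 at level $h$ for all $|\mathbf W|\le\kappa$ and applying (F4). Each test conditions on at most $(\kappa+2)+h(\kappa+4)$ indicators. This exceeds the lower bound by $2h$, so it is exactly optimal under Assumption 1.

### 9.2 Necessary Samples

**Proposition 2.** *Let $p\ge4$, $0<\lambda\le1/8$ and $0<\rho<1$. Consider any method that returns the list-wise PAG with probability at least $1/2$ on every binary simple model with $h=0$ that meets the conditions of Section 7 with $g=\kappa=0$. The method needs*
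$$n\ge\frac{\log\binom p2-2\log2}{32\rho\lambda^2}.$$

*Proof.* Let all observables share one isolated indicator that equals one with probability $\rho$. Let them be independent uniform signs, except that one pair has probabilities $(1+4\lambda xy)/4$. This pair has $\Delta=\lambda$. The $\binom p2$ choices of the pair satisfy the conditions and have different PAGs.

Compare each choice with the model in which all signs are independent. The $\chi^2$ divergence of a measured sample is $16\lambda^2$, so the Kullback–Leibler divergence of the dataset is at most $16n\rho\lambda^2$. This bounds the mutual information between the data and a uniformly chosen pair. Fano's inequality gives $16n\rho\lambda^2+\log2\ge\frac12\log\binom p2$. ∎

The rate $\log p/(\rho\lambda^2)$ in Theorem 3 therefore cannot be improved for fixed $g$, $\kappa$ and $d$.
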